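# On the Expressivity of Recurrent Neural Cascades with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among languages with an identity element, cascades of single tanh neurons with positive weights recognise only the star-free ones. We determine what feedback between neurons adds. An *architecture* is any set of recurrent weight matrices closed under positive scaling. Its networks are cascades of tanh layers that read one letter per step and tolerate small noise. Our main result is that **every architecture that recognises parity recognises all regular languages**, using a number of recurrent neurons that does not depend on the language. With a periodic positional encoding, this happens exactly when one of the matrices has a *twist*, a sign condition on its minors. The matrices may be sparse, singular or reducible. We also classify all wiring diagrams, without positional encodings. Disjoint cycles give exactly the star-free languages among those with an identity element, and two cycles through one neuron give all regular languages. Diagrams with prescribed signs and nonnegative self-weights fall into three regimes, which we identify.

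## 1 Introduction

In a Recurrent Neural Cascade (RNC), each neuron reads the input, its own state, and the states of earlier neurons. Knorozova and Ronca (2024a) show that the regular languages of RNC₊, the subclass with positive recurrent weights, are the star-free ones. Their later paper (2024b) treats languages with an identity element, and replaces each neuron by a three-state semiautomaton. Thus RNC₊ cannot compute parity, and on such languages $n$ neurons provide at most $3^n$ states. Unrestricted recurrent networks recognise all regular languages.

**Expressivity.** What lies between these extremes? Krohn–Rhodes theory suggests a long hierarchy, and Knorozova and Ronca (2024a) propose to climb it by adding neurons that implement particular simple groups. Intermediate levels, such as the solvable languages, also arise in the study of other sequence models (Petty, Merrill, and Sabharwal 2026). We replace the neurons of a cascade by tanh layers with recurrent matrices from a prescribed set, and ask which languages each set yields.

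**Our contribution.** The hierarchy collapses as soon as the group of order two appears. Every architecture that recognises parity recognises all regular languages, with a bounded number of recurrent neurons (Theorem 2). In particular, no architecture captures exactly the solvable languages, or exactly those whose groups are abelian.

The deciding property is a sign condition on minors, which we call a twist. Without a twist, a recognised language with an identity element can involve only groups of odd order. If self-weights can be increased freely, these languages are exactly the star-free ones (Theorem 3). For architectures given by wiring diagrams, the answer can be read off the cycles (Theorems 4 and 5).

**Example 1 (Negative feedback).** Let each layer have two self-exciting neurons, the first exciting the second and the second inhibiting the first. A fixed number of such layers suffices for every regular language.

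**Example 2 (Positive feedback).** Let the two neurons excite each other. Among languages with an identity element, any number of such layers gives only the star-free ones. Mutually exciting chains of three neurons give more, but do not give parity. Excitatory rings of three neurons give all regular languages.

The main technical step turns a twist into a queue. We place any number of memory cells along a ray, at geometrically decreasing scales. Suitable inputs move every cell one scale outwards, and fold the outermost cell back to a scale of our choice. Saturation of tanh removes the accumulated noise during this return.

## 2 Preliminaries

**Matrices.** We write $W_{J,I}$ for the submatrix with rows $J$ and columns $I$, and $W[J,I]$ for its determinant. Inequalities are entrywise, and norms are maximum norms. A matrix is *totally nonnegative* if all its minors are nonnegative. It is *sign-regular* if no two minors of the same order have opposite signs.

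The *graph* of $W$ has an arc $j\to i$ when $W_{ij}\ne0$. The principal submatrices on its strongly connected components are the *blocks* of $W$. The *period* of a component with a cycle is the greatest common divisor of its cycle lengths. The component splits into that many *cyclic classes*, and each arc inside it leads from one class to the next.

We use two classical results.

**Fact 1** (Pinkus 2010, Chapter 3). *Let $M$ be totally nonnegative. Then $Mx$ has at most as many sign changes as $x$, ignoring zeros. If the numbers are equal and $Mx\neq0$, the first nonzero entries of $x$ and $Mx$ have the same sign.*

**Fact 2** (Schrijver 1979, the product formula for linking systems, iterated). *Let $V_0,\dots,V_T$ be sets of indices of $W$, with $J\subseteq V_0$ and $J'\subseteq V_T$. Consider sets $I_t\subseteq V_t$ of a common size with $I_0\subseteq J$, $I_T\subseteq J'$ and all $W[I_t,I_{t-1}]\neq0$. The largest possible size is the minimum of*
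$$\sum_{t=1}^T\operatorname{rank}W_{V_t\setminus Y_t,\;Y_{t-1}}$$
*over all $Y_t\subseteq V_t$ with $Y_0=J$ and $Y_T=V_T\setminus J'$.*

**Languages.** Alphabets are finite. A letter is an *identity element* of a language if inserting or deleting it never affects membership. *Parity* consists of the strings over $\{a,e\}$ with an odd number of letters $a$.

A *cycle* of a string $u$ in an automaton is a periodic orbit of the transformation induced by $u$. A regular language is star-free exactly when all cycles in its minimal automaton have length one (Schützenberger 1965; McNaughton and Papert 1971). If all cycles have odd length, all groups in its syntactic monoid have odd order.

## 3 Expressivity of Cascades with Feedback

### 3.1 Setting

An *architecture* $\mathcal W$ is a nonempty set of real square matrices closed under multiplication by positive numbers. A *$\mathcal W$-cascade* has finitely many layers with vector states $x_1,x_2,\dots$, an initial state, and an output function $h$. On reading a letter $a$, its layers are updated simultaneously by
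$$x_i'=\tanh\big(W_ix_i+\beta_i(a,x_1,\dots,x_{i-1})\big),\qquad W_i\in\mathcal W.$$
As in an RNC, the functions $\beta_i$ and $h$ are feedforward networks of unrestricted size. RNC₊ is the case of positive $1\times1$ matrices. In a *clocked* cascade, these functions may also read the time modulo a fixed integer. Cascades have no clock unless stated otherwise.

An *$\varepsilon$-run* is a run in which the state is perturbed by at most $\varepsilon$ after every step. A cascade *recognises* $L$ if, for some $\varepsilon>0$, all $\varepsilon$-runs end with $h\ge1$ on strings in $L$ and with $h\le-1$ on other strings. An architecture recognises the languages of its cascades.

Noise tolerance is not required by Knorozova and Ronca. It strengthens our positive results, and it is a hypothesis of our negative ones.

A cascade *determines* a function $F$ on strings with finite range if, for some $\varepsilon>0$, its $\varepsilon$-runs on strings with different values of $F$ end at least $\varepsilon$ apart. A clock is treated here as an exact state coordinate. A cascade *counts modulo $m$* if it determines the length of the input modulo $m$.

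**Proposition 1.** *Suppose a cascade determines $F$. Then any function of $F$ and the next letter can be supplied to later layers with arbitrarily small error. The function may also depend continuously on the states of intervening layers. Likewise, the output can approximate any function of $F$.*

*Proof.* The states reached for different values of $F$ have disjoint compact closures. The required function is therefore continuous on a compact set, and universal approximation applies (Hornik 1991). ∎

Since tanh is 1-Lipschitz, the approximation error can be counted as noise. We therefore specify inputs exactly in the constructions below.

### 3.2 Existing Expressivity Results

**Theorem 1** (Knorozova and Ronca 2024a, 2024b). *Among languages with an identity element, RNC₊ recognises exactly the star-free ones. If $n$ neurons recognise such a language, it has an automaton with at most $3^n$ states.*

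### 3.3 Matrices with Twists

**Definition 1.** A *walk* of $W$, of *order* $k\geq1$ and *length* $T$, is a sequence $I_0,\dots,I_T$ of $k$-element index sets whose *weight* $\prod_{t=1}^T W[I_t,I_{t-1}]$ is nonzero. A *twist* with *base* $I$ is a pair of walks from $I$ to $I$ with equal lengths and weights of opposite signs.

**Example 3.** Triangular matrices and sign-regular matrices have no twist. The matrices
$$\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad W_0=\begin{pmatrix}1&2&0\\2&1&3\\0&1&2\end{pmatrix}$$
both have one. For the first, take the walks $\{1\},\{1\},\{1\}$ and $\{1\},\{2\},\{1\}$. For $W_0$, the walk $\{1,3\},\{1,2\},\{1,2\},\{1,3\}$ has weight $-9$, while staying at $\{1,3\}$ for three steps has weight $8$.

A *product* of length $T$ is a matrix $M=D_TW\cdots D_1W$ with each $D_t$ diagonal and nonnegative. By the Cauchy–Binet formula, $M[J,I]$ is a nonnegative combination of the weights of the walks of length $T$ from $I$ to $J$. All coefficients are positive when the diagonals are positive, and each single weight is attained with diagonals in $\{0,1\}$. Thus a twist of length $T$ with base $I$ exists exactly when $M[I,I]$ takes both signs.

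We may conjugate $W$ by a signed permutation matrix whenever convenient. This preserves twists. It also preserves expressivity, because tanh is odd.

### 3.4 Our Core Results

The following lemma is the main construction.

**Lemma 1 (Queue).** *Let $W$ have a twist. There is an integer $R=2^jP$, where $P$ is the period of a component of $W$, with the following property. For every $N$ there are a gain $g>0$, disjoint nonempty compact sets $X_0,\dots,X_{N-1}$, and input sequences $\mathbf v_0,\dots,\mathbf v_{N-1}$ of length $R$, such that under $\mathbf v_m$ the layer $x'=\tanh(gWx+v)$ maps*

- *$X_i$ into the interior of $X_{i-1}$, for every $i\ge1$;*
- *$X_0$ into the interior of $X_m$.*

*Proof.* See Section 4. ∎

For the negative results, we replace tanh by the nondecreasing staircase $\varepsilon\lfloor\tanh/\varepsilon\rfloor$. Every run of this *rounded cascade* is an $\varepsilon$-run of the original. It is therefore a finite automaton for the same language, and every recognised language is regular.

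We use two properties of the rounded cascade. First, a cycle of length $p$ in the minimal automaton lifts to a cycle whose length is a multiple of $p$. Second, if two runs supply the same inputs to a layer, their difference in that layer satisfies
$$\Delta_t=D_tW\Delta_{t-1},\tag{1}$$
where $D_t\ge0$ is the diagonal matrix of secant slopes. Ordering the blocks of each layer along the arcs, the same holds block by block.

**Lemma 2.** *If $W$ has no twist, there is $T_W$ such that no product of length divisible by $T_W$ has eigenvalue $-1$.*

*Proof.* Choose a closed walk at each set that has one, and let $T_W$ be twice a common multiple of their lengths. An even number of repetitions of a walk has positive weight. Since there is no twist, all closed walks of length divisible by $T_W$ are positive. A product $M$ of such a length has nonnegative principal minors, so $\det(\mathrm{Id}+M)\ge1$. ∎

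Call a matrix *orderly* if, after conjugation by a signed permutation, all its products of some fixed length are totally nonnegative. By Cauchy–Binet, sign-regular matrices are orderly with length two.

**Lemma 3.** *Suppose all blocks of a clocked cascade are orderly. If it recognises a language with an identity element, that language is star-free.*

*Proof.* Otherwise some string $u$ has a nontrivial cycle in the minimal automaton. Pad $u$ with identity letters until its length is divisible by the clock period and by the lengths witnessing orderliness. Lift the cycle to the rounded cascade.

Take the first block on which the states of the lifted cycle do not all agree. Let $\Delta_j$ be the differences between consecutive states in this block. By (1), each $\Delta_{j+1}$ is the image of $\Delta_j$ under a totally nonnegative matrix. The sequence is periodic, so its terms are nonzero and have equally many sign changes. By Fact 1 they are all lexicographically positive or all lexicographically negative. But they sum to zero over the cycle. ∎

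We also need some elementary layers. A *signal* is a nonzero vector in $\{-1,0,1\}^n$. Write $\sigma\to\tau$ if $\tau_i(W\sigma)_i>0$ whenever $\tau_i\ne0$. A sequence of such steps is a *chain*.

A layer can carry a bit along chains. Let $\bar\sigma$ be the indicator vector of the zeros of $\sigma$, and represent $b=\pm1$ by $b\sigma+\bar\sigma$. If $\sigma\to\tau$, use the matrix $gW$ and the input $g(c\bar\tau-W\bar\sigma)$, with $c>\|W\|$. The argument of tanh is then $g(bW\sigma+c\bar\tau)$, which has sign vector $b\tau+\bar\tau$. For large $g$, a fixed small ball around the first representative is sent into the interior of the corresponding ball around the second.

**Proposition 2.** *Let a component of $W$ have a shortest cycle of length $\ell$. Then one layer with matrix $gW$, for suitable $g$, can do either of the following:*

1. *count modulo $\ell$, and hence modulo the period of the component;*
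2. *determine the last $H$ letters, for any given $H$, with short strings padded on the left.*

*Proof.* A shortest cycle has no further arcs among its vertices. After conjugation, at most one of its arcs is negative.

For (1), use signals whose support is the whole cycle. They evolve by a signed cyclic shift under a constant input. If no arc is negative, a signal with a single positive entry has period $\ell$. Otherwise the all-positive signal has period $2\ell$.

For (2), hold the other neurons near $1$ with large inputs, and subtract their contribution. Assign distinct numbers $c_a$ to the letters and the padding symbol. Up to arbitrarily small error, each neuron of the cycle can then apply $x\mapsto\tanh(gwx+c_a)$ to the state of its predecessor, where $w\neq0$. These maps are injective, and for small $g$ the images of $[-2,2]$ are disjoint for distinct symbols. Hence distinct suffixes of length $H$ put a given neuron in disjoint compact sets. Start from the state reached after $H$ padding symbols. ∎

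**Proposition 3.** *Let $Q$ be a permutation matrix on a nonempty set of neurons, and zero elsewhere. If $\mathcal W$ has matrices arbitrarily close to $4Q$, then $\mathcal W$ recognises all star-free languages.*

*Proof.* On these neurons, consider the cube with sides $[1/2,3/2]$ and its negative. Input $0$ maps each cube into its own interior. Inputs $8$ and $-8$ map both into the interior of the positive and the negative cube, respectively. This is a noise-tolerant flip-flop. As in Knorozova and Ronca (2024a), the claim follows because cascades of flip-flops recognise all star-free languages (Krohn and Rhodes 1965). ∎

### 3.5 Our Expressivity Results

**Theorem 2.** *For every architecture $\mathcal W$, the following are equivalent.*

1. *$\mathcal W$ recognises Parity.*
2. *$\mathcal W$ recognises all regular languages.*
3. *Some matrix of $\mathcal W$ has a twist, and $\mathcal W$ counts modulo every power of two.*

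*When they hold, a number of recurrent neurons depending only on $\mathcal W$ suffices for every regular language. The same is true for clocked cascades, where (3) only requires a twist.*

*Proof.* Clearly (2) implies (1).

*(1) implies (3).* Suppose a cascade for Parity has no twist. Pad $a$ with letters $e$ to a string $u$ whose length is divisible by all the numbers $T_{W_i}$ and by the clock period, if there is one. In the rounded cascade, $u$ has a cycle of even length $2m$. So $u^m$ exchanges two distinct states. In the first layer where they differ, equation (1) gives a product with eigenvalue $-1$, contradicting Lemma 2.

Next, given a cascade that counts modulo $m$, append a cascade for Parity. Feed it $a$ at every $m$-th step and $e$ otherwise. The result counts modulo $2m$, and induction gives all powers of two.

*(3) implies (2).* Take $W$ and $R=2^jP$ from Lemma 1. By Proposition 2 and the Chinese remainder theorem, a fixed cascade counts modulo $R$. Consider an automaton with states $0,\dots,N-1$, and let $K=NR$. We append three layers.

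By compactness, the inclusions of Lemma 1 survive small noise at every step. Moreover, two runs under the same input sequence that lead to different cells stay uniformly apart throughout. Otherwise a small extra perturbation would switch one run onto the other. The destination cell can therefore be read at any intermediate time.

The first new layer uses Lemma 1 with $N$ cells and repeats $\mathbf v_{N-1}$ forever. This rotates the cells, so the cascade now counts modulo $K$. The second layer determines the last $2K$ letters.

The third layer uses Lemma 1 with $2N$ cells. For a transformation $f$ of the automaton's states, consider the input sequence
$$\mathbf v_{m_0}\mathbf v_{m_1}\cdots\mathbf v_{m_{N-1}},\qquad m_i=f(i)+N-1-i,$$
which has length $K$. A point of $X_i$, with $i<N$, reaches $X_0$ after $i$ rounds. It is then sent to $X_{m_i}$, and descends to $X_{f(i)}$ in the remaining $N-1-i$ rounds. So this sequence implements $f$.

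Cut the input string into segments of length $K$. Start the third layer in the cell of the initial state, and implement the identity during the first segment. During each later segment, implement the transformation of the preceding segment. The first two layers provide the information needed to do so.

At any time, the destination cell gives the automaton's state after the last complete segment. The stored letters then give its current state. Proposition 1 provides the output function. ∎

Only the number of recurrent neurons is bounded. The gains, the feedforward networks and the tolerated noise depend on the language.

**Theorem 3.** *Suppose no matrix of $\mathcal W$ has a twist. Consider the languages with an identity element recognised by clocked $\mathcal W$-cascades.*

1. *All groups in their syntactic monoids have odd order, and are therefore solvable.*
2. *If $\mathcal W$ is closed under $W\mapsto W+c\,\mathrm{Id}$ for $c\ge0$, they are exactly the star-free languages with an identity element.*

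*Proof.* The argument given above for Parity applies to any string with a cycle of even length. This proves (1), with solvability by Feit and Thompson (1963). In (2), all blocks are orderly by Proposition 8 in the appendix, so Lemma 3 applies. The converse follows from Proposition 3, since $\frac4c(W+c\,\mathrm{Id})\to4\,\mathrm{Id}$. ∎

The remaining results use no clock. They rest on the following criterion.

**Corollary 1.** *Suppose some $W\in\mathcal W$ has chains of the same length $T$ from a signal $\sigma$ to $\sigma$ and to $-\sigma$. If $\mathcal W$ counts modulo $T$, it recognises all regular languages.*

*Proof.* There are chains from $\sigma$ to $-\sigma$ of every length $m$ divisible by $T$. Each step $\sigma\to\tau$ has the form $\tau=DW\sigma$ with $D\geq0$ diagonal, so $W$ has a twist by Lemma 2. Given a count modulo $m$, carrying a bit repeatedly along such a chain gives a count modulo $2m$. Theorem 2 applies. ∎

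A *wiring diagram* is a finite directed graph, in which loops count as cycles. Its architecture consists of all matrices whose graph is a subgraph of it.

**Theorem 4.** *Consider a wiring diagram with at least one cycle. If some neuron lies on two distinct cycles, its architecture recognises all regular languages. Otherwise, among languages with an identity element, it recognises exactly the star-free ones.*

*Proof.* Let two cycles through a neuron have lengths $\ell_1,\ell_2$, and let $T$ be their least common multiple. Matrices supported on one cycle count modulo its length, so the architecture counts modulo $T$. We may assume that $T/\ell_1$ is odd. Give weight $-1$ to one arc of the first cycle that is not on the second, and weight $1$ to all other arcs. A signal with one nonzero entry, moved around either cycle for $T$ steps, returns with opposite signs in the two cases. Corollary 1 applies.

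If the cycles are disjoint, each block is a single number or a weighted cycle. For a block of size $\ell$, products of length $2\ell$ are diagonal and nonnegative. Apply Lemma 3 and Proposition 3. ∎

A *signed diagram* has arcs between distinct neurons, each marked positive or negative. Its matrices have nonnegative diagonal, and every other nonzero entry lies on an arc and has its sign. This is RNC₊ with prescribed feedback. The sign of a cycle is the product of the signs of its arcs.

**Theorem 5.** *The architecture of a signed diagram falls into one of three cases.*

1. *If the diagram has a negative cycle or a cycle of length at least three, it recognises all regular languages.*
2. *Otherwise, if two cycles share a neuron, it recognises a language with an identity element that is not star-free, but it does not recognise Parity.*
3. *Otherwise, among languages with an identity element, it recognises exactly the star-free ones.*

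*Proof.* (1) Let $\ell$ be the length of the cycle. The cycle alone counts modulo $\ell$, so it remains to find the chains for Corollary 1. If the cycle is negative, a signal with one nonzero entry can either go around it or stay on a self-loop for $\ell$ steps.

If it is positive and $\ell\ge3$, we may give its arcs weight $2$ and its self-loops weight $1$. Write $(i,j)$ for the signal with $1$ at $i$ and $-1$ at $j$, with positions modulo $\ell$. In one step, either or both positions can advance by one, provided they remain distinct. Advancing both $\ell$ times returns $(0,1)$ to itself. The chain
$$(0,1)\to\cdots\to(0,\ell-1)\to(1,\ell-1)\to(1,0)$$
also has length $\ell$, and negates the signal.

(2) The components are trees of positive two-way connections, and one of them contains a path on three neurons. Up to conjugation, the matrix $W_0$ of Example 3 is available on that path. It allows $(1,0,-1)\to(1,0,-1)$, and also
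$$(1,0,-1)\to(1,-1,0)\to(-1,1,0)\to(0,-1,1)\to(-1,0,1).$$
So it can hold a bit indefinitely and invert it in four steps.

Consider the strings over $\{a,b,e\}$ that contain the factor $abbb$ an odd number of times after $e$ is erased. This language is not star-free. Whether an occurrence ended exactly $j$ steps ago is a star-free property for each $j$, and occurrences end at least four steps apart. Flip-flop layers can therefore trigger one inversion after each occurrence, and the language is recognised.

Now suppose Parity is recognised. Then $ae$ has a nontrivial cycle in the rounded cascade. Follow it letter by letter, and take the first block whose state $x_t$ does not satisfy $x_t=x_{t-2}$ for all $t$. Its input $v_t$ has period two. Since its matrix $B$ is supported on a tree with $B_{ij}B_{ji}>0$, there is a positive diagonal $G$ with $GB$ symmetric. Put $z_t=Bx_{t-1}+v_t$. Summing over a full period gives
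$$\sum_t z_t^{\top}G(x_t-x_{t-2})=0.\tag{2}$$

On the finitely many values that occur at one neuron, the staircase is a constant plus a positive combination of steps $s_t=[z_t>\theta]$, with each $\theta$ different from all these values. For each step,
$$\sum_t z_t(s_t-s_{t-2})=\sum_t(z_t-\theta)(s_t-s_{t-2}).$$
Every term on the right is nonnegative, and it is positive when $s_t\ne s_{t-2}$. So (2) forces $x_t=x_{t-2}$ for all $t$, a contradiction.

(3) Up to conjugation, every block is nonnegative and has size at most two. It is therefore sign-regular. Apply Lemma 3 and Proposition 3. ∎

Case (2) shows that the counting condition in Theorem 2 cannot be dropped when there is no clock.

## 4 Proof of Lemma 1

We first extract from the twist a family of matrices with positive adjugates. We then describe the maps that a layer can approximate at high gain. From these we build a fold, and from the fold a queue.

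### 4.1 Context

Let $W$ have size $n$. Choose a twist of least order $k$, with base $I$. Repeating one of its walks gives twists of all multiples of its length. We may therefore take its length $T_0$ to be divisible by the periods of all components.

Products of length $T_0$ are block triangular over the components, and block diagonal over the cyclic classes within each component. So $M[I,I]$ factors accordingly. Since it takes both signs, one of its factors does too. By minimality of $k$, the set $I$ lies in one cyclic class of one component.

Let $P$ be the period of that component. Let $V_t$ be its cyclic class $t$ steps after the class of $I$. For any product, $M_{I,I}$ depends only on this component. We identify $\mathbb R^I$ with a coordinate subspace of $\mathbb R^n$.

### 4.2 Normal form of a twist

**Proposition 4.** *For all sufficiently large multiples $T$ of $P$, any two nonempty subsets $J,J'\subseteq I$ of equal size are joined by a walk of length $T$.*

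*Proof.* Let $m=|J|$. There are arbitrarily long products with $M_{I,I}$ invertible. Hence, inside the component, arbitrarily long walks start at $J$ and arbitrarily long walks end at $J'$.

If the required walk does not exist, Fact 2 gives sets $Y_t$ whose sum of ranks is less than $m$. There is $h$ such that every vertex of $V_t$ reaches every vertex of $V_{t+h}$ in exactly $h$ steps. For large $T$, the sum has $h$ consecutive zero terms. Along them, each $Y_t$ contains all successors of $Y_{t-1}$ in $V_t$. Consequently $Y_s=\emptyset$ or $Y_s=V_s$ for some $s$.

In the first case, Fact 2 for walks from $J$ into $V_s$ shows that the first $s$ terms sum to at least $m$. In the second case, Fact 2 for walks from $V_s$ to $J'$ shows the same for the remaining terms. Both are contradictions. ∎

For $U\geq2$, let $\mathcal M$ consist of the matrices
$$(WD_{U-1}W\cdots D_1W)_{I,I}$$
with all $D_t$ positive diagonal. This family is closed under positive scaling.

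**Proposition 5.** *We can choose $U=2^jP$, and conjugate $W$ by a diagonal sign matrix, so that the determinant takes both signs on $\mathcal M$ and $\operatorname{adj}M>0$ for all $M\in\mathcal M$.*

*Proof.* Take $U=2T$, where $T$ is $P$ times a large power of two. By Proposition 4, the twist extends to length $U$. So the determinant takes both signs, and by continuity it does so with positive diagonals.

For $k=1$ the adjugate is $1$. Otherwise let $J,J'$ range over the $(k-1)$-subsets of $I$. Walks of a given length from $J$ to $J'$ all have the same sign, since otherwise appending a walk back would give a twist of order $k-1$.

Write $s(J,J')$ for this sign at length $T$, and fix $J_0$. Comparing closed walks of length $2T$ gives
$$s(J,J_0)s(J_0,J)=s(J,J)^2=1.$$
Thus all walks of length $U$ from $J$ to $J'$ have sign $s(J,J_0)s(J',J_0)$. By Cauchy–Binet, there are fixed signs $\sigma_i$ such that each entry $(\operatorname{adj}M)_{ij}$ is nonzero with sign $\sigma_i\sigma_j$. Conjugate by these signs. ∎

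In particular, every $M\in\mathcal M$ with positive determinant has a positive inverse. Choose one such matrix $A$. By Perron's theorem, after rescaling $A$ there is a vector $\zeta>0$ with
$$A\zeta=\zeta.$$
We set $R=4U$.

### 4.3 Analysis of tanh at high gain

An *ideal step* is a map $y\mapsto\phi(Wy)$ of one of two kinds:
$$\text{linear: }\ \phi(z)_i=d_iz_i,\qquad\text{saturating: }\ \phi(z)_i=d_is_i\big(1-\exp(-s_iz_i)\big).$$
Here the slopes $d_i$ are nonnegative and $s_i=\pm1$. A *program* is a sequence of $R$ ideal steps. Its first step must be linear, and in its last step $\phi$ must be the projection onto $\mathbb R^I$.

**Proposition 6.** *There are vectors $c_g$ with the following property. For every program and every large $g$, there is a sequence of $R$ inputs to the layer $gW$ such that the resulting maps, in the coordinates $y=g^{3/2}(x-c_g)$, converge to the program uniformly on compact sets as $g\to\infty$.*

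*Proof.* Let $\lambda_t=g^{-1/2}$ if step $t$ is linear, and $\lambda_t=1/2$ otherwise. Put $\lambda_{R+1}=g^{-1/2}$. Define vectors $a_t$ by
$$\operatorname{sech}^2a_{t,i}=\frac{\lambda_{t+1}}{g\lambda_t}\Big(d_{t,i}+\frac1g\Big).$$
Give $a_{t,i}$ the sign $s_{t,i}$ in a saturating step, and the positive sign in a linear step. The right side tends to zero, so $a_{t,i}$ exists for large $g$ and $|a_{t,i}|\to\infty$.

The vector $a_R$ is the same for all programs. Put $a_0=a_R$ and $c_g=\tanh a_R$. Choose inputs and coordinates by
$$v_t=a_t-gW\tanh a_{t-1},\qquad x_t=\tanh a_t+\frac{\lambda_{t+1}}g\,y_t.$$
With $z=Wy_{t-1}$, the argument of tanh at step $t$ is $a_t+\lambda_tz$. The addition formula gives
$$y_{t,i}=\Big(d_{t,i}+\frac1g\Big)\frac{\tanh(\lambda_tz_i)}{\lambda_t\big(1+\tanh a_{t,i}\,\tanh(\lambda_tz_i)\big)}.$$
In a linear step this tends to $d_{t,i}z_i$. In a saturating step it tends to
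$$d_{t,i}\,\frac{2\tanh(z_i/2)}{1+s_{t,i}\tanh(z_i/2)}=d_{t,i}s_{t,i}\big(1-\exp(-s_{t,i}z_i)\big).$$
Both limits are uniform on compact sets, and hence so is the limit of the composition. ∎

A *stage* is a sequence of $U$ ideal steps whose last slopes vanish outside $I$. We regard it as a map on $\mathbb R^I$. Every matrix in $\mathcal M$ is a stage.

### 4.4 A fold

**Proposition 7.** *There are a stage $\Psi$ and a vector $p>0$ in $\mathbb R^I$ such that $\Psi(0)=\Psi(p)=0$, both $\Psi'(0)$ and $\Psi'(p)$ are invertible, and $\Psi'(0)^{-1}>0$.*

*Proof.* On $\mathcal M$, the determinant is affine in each diagonal entry separately. Move from a positive value to a negative one by changing one entry at a time. Some move meets a zero at which the corresponding partial derivative is nonzero.

Write the resulting singular matrix as $B\bar DC$, where $\bar D=\operatorname{diag}(\bar d_i)$ is the factor being changed. Let $\partial_i$ be the derivative of the determinant with respect to $\bar d_i$ there. A column $\kappa>0$ of the adjugate lies in the kernel. Put $z=C\kappa$.

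If $z_i=0$, changing $\bar d_i$ keeps $\kappa$ in the kernel, so $\partial_i=0$. Hence $z_i\partial_i\ne0$ for some $i$. Choose signs $s_i$ with $s_iz_i\partial_i\ge0$ for all $i$.

The function $\gamma(r)=r/(1-\exp(-r))$ is smooth and positive, with
$$\gamma(0)=1,\qquad\gamma'(0)=\tfrac12,\qquad\gamma(r)\exp(-r)=\gamma(-r).$$
For $\tau>0$, let $\phi$ be the saturating map with signs $s_i$ and slopes $\bar d_i\gamma(\tau s_iz_i)$. Put $\Psi(y)=B\phi(Cy)$ and $p=\tau\kappa$. Then $\phi(\tau z)=\tau\bar Dz$, so $\Psi(p)=0=\Psi(0)$.

The Jacobian determinants of $\Psi$ at $0$ and $p$ are $q(\tau)$ and $q(-\tau)$, where
$$q(\tau)=\det\big(B\operatorname{diag}(\bar d_i\gamma(\tau s_iz_i))\,C\big).$$
We have $q(0)=0$ and $q'(0)=\frac12\sum_i\bar d_is_iz_i\partial_i>0$. So $q(\tau)>0>q(-\tau)$ for small $\tau$. Finally, $\Psi'(0)$ belongs to $\mathcal M$ and has positive determinant, so its inverse is positive. ∎

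### 4.5 Construction of the queue

By the inverse function theorem, there is a continuous family $p_\delta>0$, for $0\le\delta\le\delta_0$, with $\Psi(p_\delta)=\delta\zeta$. Define
$$\eta_\delta=\operatorname{diag}(p_\delta)^{-1}\Psi'(0)^{-1}\zeta>0.$$
Since $A^{-1}\eta_\delta>0$, there is a positive diagonal matrix $G_\delta$ with $AG_\delta\zeta=\eta_\delta$. Let $E$ apply $r\mapsto1-\exp(-r)$ to each coordinate, and put
$$\Phi_\delta(y)=A\,\Psi\big(\operatorname{diag}(p_\delta)\,E(AG_\delta Ay)\big).$$
This is a program. Its four stages are $G_\delta A$, then $\operatorname{diag}(p_\delta)E(A\,\cdot)$, then $\Psi$, and then $A$.

The map $\Phi_\delta$ nearly fixes small multiples of $\zeta$, and sends large multiples close to $\delta\zeta$. We make this precise with estimates that are uniform in $\delta$, by compactness of $[0,\delta_0]$.

Near the origin, for some $\Lambda\ge1$,
$$\Phi_\delta(y)=\Phi_\delta'(0)y+O(\|y\|^2),\qquad\Phi_\delta'(0)\zeta=\zeta,\qquad\|\Phi_\delta'(0)\|\le\Lambda.\tag{3}$$
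The middle identity follows from the definitions of $\eta_\delta$ and $G_\delta$.

For large multiples, note that $AG_\delta A\zeta=\eta_\delta>0$. So there are $c>0$ and $0<\rho_0<\|\zeta\|/2$ such that all coordinates of $AG_\delta Au$ are at least $c$ when $\|u-\zeta\|\le\rho_0$. For such $u$, as $S\to\infty$,
$$\Phi_\delta(Su)=\delta\zeta+O(\exp(-cS)).\tag{4}$$

**Construction.** Fix $N$, and let $\rho_i=\rho_0/(2\Lambda)^i$. For $0\le i,m<N$ and large $S$, define
$$Z_i=\{S^{-2i}u:\ u\in\mathbb R^I,\ \|u-\zeta\|\le\rho_i\},$$
$$\Pi_m(y)=S\,\Phi_{\delta_m}(Sy),\qquad\delta_m=S^{-2m-1}.$$
The sets $Z_i$ are disjoint for $S\geq2$. Each $\Pi_m$ is a program, since the factors $S$ can be absorbed into the first and last copies of $A$.

Let $i\ge1$ and $\|u-\zeta\|\le\rho_i$. By (3),
$$\Pi_m(S^{-2i}u)=S^{-2(i-1)}\big(\Phi_{\delta_m}'(0)u+O(1/S)\big),$$
and $\|\Phi_{\delta_m}'(0)u-\zeta\|\le\rho_{i-1}/2$. For $u\in Z_0$, equation (4) gives
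$$\Pi_m(u)=S^{-2m}\big(\zeta+O(S^{2m+1}\exp(-cS))\big).$$
Fix $S$ large enough. Then every $\Pi_m$ maps $Z_i$ into the interior of $Z_{i-1}$, and $Z_0$ into the interior of $Z_m$, with interiors taken in $\mathbb R^I$.

Programs are continuous on $\mathbb R^n$ and take values in $\mathbb R^I$. For small $\theta>0$, the same inclusions therefore hold in $\mathbb R^n$ for the sets
$$\widehat Z_i=Z_i\times[-\theta,\theta]^{n-k}.$$
Finally, take $g$ large and put $X_i=c_g+g^{-3/2}\widehat Z_i$. Let $\mathbf v_m$ be the input sequence that Proposition 6 gives for $\Pi_m$. There are finitely many inclusions of compact sets into open sets, so uniform convergence preserves all of them. This proves Lemma 1. ∎

## 5 Related Work

Limitations of cascades of single neurons go back to Giles et al. (1995). Our starting point is the work of Knorozova and Ronca (2024a, 2024b), from which we take the cascade model, the flip-flop construction, and the focus on identity elements. That noise-tolerant networks recognise only regular languages is due to Casey (1996) and Maass and Orponen (1998). Classical encodings of automata, such as that of Omlin and Giles (1996), choose the recurrent weights and the number of neurons to suit the automaton. In Lemma 1 the matrix is given, and only its gain is chosen.

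For linear recurrences, Sarrof, Veitsman, and Hahn (2024) and Grazzi et al. (2025) relate parity to the signs of eigenvalues. Nowak, Cotterell, and Boumasmoud (2026) reduce the expressivity of finite-precision networks to the monoids of their layers. Our results determine when tanh layers supply all finite monoids.

The use of total positivity to exclude oscillations is well established. The closest result to Lemma 3 is the entrainment theorem of Katz, Margaliot, and Fridman (2020), which covers oscillatory matrices with increasing scalar nonlinearities. Proposition 8 is related to Schwarz's (1970) characterisation of totally positive differential systems. Kushel (2012) studies generalisations of total positivity through cones for compound matrices. The argument around equation (2) adapts the period-two theorem of Goles and Olivos (1980).

The queue resembles the creation of stable periodic orbits near a homoclinic tangency (Newhouse 1974). Here a suitable return is constructed for every matrix with a twist, and the input selects where it lands.

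## 6 Conclusions and Future Work

For noise-tolerant cascades of tanh layers, recognising parity is equivalent to recognising every regular language. With a clock, twists characterise the architectures for which this happens. Without a clock, the cycles of a wiring diagram decide it.

Three questions remain open. First, we do not know whether an architecture without twists can involve a nontrivial group of odd order in a language with an identity element. We have excluded this for freely increasable self-weights and for both kinds of diagram. Second, we have not determined the exact class of languages in the middle case of Theorem 5. Third, our negative results use noise tolerance, and it would be useful to know which of them hold for regular languages under exact arithmetic.

## References

- Casey, M. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8.
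- Feit, W., and Thompson, J. 1963. Solvability of groups of odd order. *Pacific J. Math.* 13.
- Giles, C. L., et al. 1995. Constructive learning of recurrent neural networks: limitations of recurrent cascade correlation and a simple solution. *IEEE Trans. Neural Networks* 6.
- Goles, E., and Olivos, J. 1980. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30.
- Grazzi, R., et al. 2025. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- Hornik, K. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Katz, R.; Margaliot, M.; and Fridman, E. 2020. Entrainment to subharmonic trajectories in oscillatory discrete-time systems. *Automatica*. arXiv:1904.06547.
- Knorozova, N. A., and Ronca, A. 2024a. On the expressivity of recurrent neural cascades. *AAAI*. arXiv:2312.09048.
- Knorozova, N. A., and Ronca, A. 2024b. On the expressivity of recurrent neural cascades with identity. *KR*.
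- Krohn, K., and Rhodes, J. 1965. Algebraic theory of machines I. *Trans. AMS* 116.
- Kushel, O. 2012. Cone-theoretic generalization of total positivity. *Linear Algebra Appl.* 436.
- Maass, W., and Orponen, P. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10.
- McNaughton, R., and Papert, S. 1971. *Counter-Free Automata*. MIT Press.
- Newhouse, S. 1974. Diffeomorphisms with infinitely many sinks. *Topology* 13.
- Nowak, F.; Cotterell, R.; and Boumasmoud, R. 2026. An algebraic view of the expressivity of recurrent language models. *ICML*. arXiv:2606.01765.
- Omlin, C., and Giles, C. L. 1996. Constructing deterministic finite-state automata in recurrent neural networks. *J. ACM* 43.
- Petty, J.; Merrill, W.; and Sabharwal, A. 2026. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094.
- Pinkus, A. 2010. *Totally Positive Matrices*. Cambridge University Press.
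- Sarrof, Y.; Veitsman, Y.; and Hahn, M. 2024. The expressive capacity of state space models: a formal language perspective. *NeurIPS*.
- Schrijver, A. 1979. Matroids and linking systems. *J. Combin. Theory B* 26.
- Schützenberger, M.-P. 1965. On finite monoids having only trivial subgroups. *Information and Control* 8.
- Schwarz, B. 1970. Totally positive differential systems. *Pacific J. Math.* 32.

## Appendix: Free Self-Weights

A twist of a block is a twist of the whole matrix. The following proposition therefore completes the proof of Theorem 3.

**Proposition 8.** *Let $B$ be an $m\times m$ matrix with strongly connected graph. If $B+c\,\mathrm{Id}$ has no twist for any $c\ge0$, then $B$ is sign-regular after conjugation by a signed permutation.*

*Proof.* We use the following observation about a matrix without twists.

(∗) If the principal minor on $I$ is positive, and walks join $I$ and $J$ in both directions, then all closed walks at $J$ are positive.

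Indeed, closed walks at $I$ are positive by comparison with the constant walk. Inserting a negative closed walk at $J$ into a round trip from $I$ would contradict this.

Take $c$ large. By (∗) at order one, all cycles of off-diagonal entries are positive. By strong connectivity, a sign conjugation makes all off-diagonal entries nonnegative.

Now place two labelled tokens on distinct vertices $i,l$. Move the first along an arc $i\to j$, with $j\ne i,l$. The corresponding minor of $B+c\,\mathrm{Id}$, with rows and columns ordered by label, is
$$B_{ji}(B_{ll}+c)-B_{jl}B_{li}>0.$$
The same holds for moves of the second token. Any sequence of moves exchanging the tokens is therefore a negative closed walk of order two, which (∗) forbids.

Tokens can be exchanged around a directed cycle of length at least three. So there is no such cycle, and the graph is a tree of two-way connections. They can also be exchanged at a vertex with three neighbours. So the tree is a path. After reordering, $B$ is tridiagonal with positive entries next to the diagonal, and it is diagonally similar to a symmetric matrix.

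The case $m=1$ is immediate. For $m=2$, (∗) shows that the diagonal entries cannot have opposite signs. After a sign conjugation all entries have the same weak sign, so $B$ is sign-regular.

Let $m\ge3$. Let $B_i$ be $B$ without row and column $i$, let $\mu_i$ be its least eigenvalue, and put $\mu=\min(\mu_1,\mu_m)$. Strict interlacing for tridiagonal matrices gives $\mu_i>\mu$ for $1<i<m$.

Suppose $\mu<0$. Choose $c\geq0$ slightly below $-\mu$, with $B+c\,\mathrm{Id}$ invertible. Then $\det(B_2+c\,\mathrm{Id})>0$. The eigenvalues of $B_1$ and $B_m$ are simple, so one of $\det(B_1+c\,\mathrm{Id})$ and $\det(B_m+c\,\mathrm{Id})$ is negative. The inverse of an irreducible matrix is irreducible, so walks join all sets of size $m-1$. This contradicts (∗).

Hence $\mu\ge0$, and all proper principal minors of $B$ are nonnegative. Every nonzero minor of a tridiagonal matrix is a product of off-diagonal entries and principal minors of no larger order. So all minors of order less than $m$ are nonnegative. There is only one minor of order $m$, and $B$ is sign-regular. ∎
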